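# A Short Proof of Strong Convergence for a Hybrid Extragradient-Like Method with Infinitely Many Strict Pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Xu, and Fang proved that a hybrid extragradient-like iteration in Hilbert space converges strongly to the nearest common solution of a generalized mixed equilibrium problem, a monotone Lipschitz variational inequality, and the fixed point problems of countably many strict pseudocontractions. Their theorem assumes a common solution, a monotone bifunction with the usual convexity and semicontinuity properties, an inverse-strongly monotone perturbation, and certain conditions on the parameters. We give a short proof under these assumptions. One inequality shows that the iteration is well defined and also forces all intermediate points to have the same limit. The proof needs no limiting $W$-mapping, no maximal monotone operator, and no Minty argument. It also removes the coercivity or boundedness hypothesis of the original theorem.

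## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. The symbol $P_Dx$ stands for the point of a set $D$ nearest to $x$, and $F(T)$ for the fixed point set of a mapping $T$.

Three properties of a mapping $A:C\to H$ will occur. In each, $x,y$ range over $C$.

(i) *Monotonicity:* $\langle Ax-Ay,x-y\rangle\ge0$.

(ii) *$\beta$-inverse-strong monotonicity*, with $\beta>0$: $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$.

(iii) *$k$-Lipschitz continuity*, with $k>0$: $\|Ax-Ay\|\le k\|x-y\|$.

Property (ii) implies (iii) with $k=1/\beta$. For $\mu\in[0,1)$, a *$\mu$-strict pseudocontraction* is a mapping $T:C\to C$ with
$$\|Tx-Ty\|^2\le\|x-y\|^2+\mu\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in C.\tag{1.1}$$

We write $\mathrm{VI}(C,A)$ for the set of $x\in C$ satisfying the variational inequality
$$\langle Ax,v-x\rangle\ge0,\quad\forall v\in C.\tag{1.2}$$
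Given $\Theta:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R$, and $B:C\to H$, we write $\mathrm{GMEP}$ for the set of $x\in C$ satisfying
$$\Theta(x,v)+\varphi(v)-\varphi(x)+\langle Bx,v-x\rangle\ge0,\quad\forall v\in C.\tag{1.3}$$
This is the generalized mixed equilibrium problem of Peng and Yao [1]. Taking $B=0$ gives the mixed problem of Ceng and Yao [2], and taking also $\varphi=0$ gives the ordinary equilibrium problem.

In 2008, Takahashi, Takeuchi, and Kubota [3] approximated fixed points of a nonexpansive mapping $S$ by projecting $x_0$ onto shrinking sets:
$$z_n=\alpha_nx_n+(1-\alpha_n)Sx_n,\qquad C_{n+1}=\{v\in C_n:\|z_n-v\|\le\|x_n-v\|\},\qquad x_{n+1}=P_{C_{n+1}}x_0.\tag{1.4}$$
In 2010, Ceng, Hadjisavvas, and Wong [4] studied a hybrid version of Korpelevich's extragradient method [5] with a relaxed predictor. They compensated for the relaxation by adding a tolerance to the inequality that defines $C_n$. Inchan [6] combined shrinking projections with an equilibrium step and an unrelaxed extragradient step.

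To treat a sequence of $\mu_i$-strict pseudocontractions $T_i:C\to C$, S. Wang [7] adapted the $W$-mappings of Shimoji and Takahashi [8]. Choose $\theta_i\in[\mu_i,1)$ and $\gamma_i\in(0,1)$, put $T_i'=\theta_iI+(1-\theta_i)T_i$, and set
$$U_{n,n+1}=I,\qquad U_{n,i}=\gamma_iT_i'U_{n,i+1}+(1-\gamma_i)I\quad(1\le i\le n),\qquad W_n=U_{n,1}.\tag{1.5}$$

In 2012, Y. Wang, Xu, and Fang [9] brought these constructions together. Their iteration starts from $x_0\in H$, $C_1=C$, and $x_1=P_Cx_0$. For $n\ge1$, it finds $u_n\in C$ with
$$\Theta(u_n,v)+\varphi(v)-\varphi(u_n)+\langle Bx_n,v-u_n\rangle+\frac1{r_n}\langle v-u_n,u_n-x_n\rangle\ge0,\quad\forall v\in C,\tag{1.6}$$
and then computes
$$\begin{gathered}
y_n=(1-s_n)u_n+s_nP_C(u_n-\lambda_nAu_n),\qquad t_n=P_C(u_n-\lambda_nAy_n),\\
w_n=\beta_nx_n+(1-\beta_n)t_n,\qquad z_n=\alpha_nx_n+(1-\alpha_n)W_nw_n,\\
C_{n+1}=\{v\in C_n:\|z_n-v\|^2\le\|x_n-v\|^2+\varepsilon_n\},\qquad x_{n+1}=P_{C_{n+1}}x_0,
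\end{gathered}\tag{1.7}$$
where $\varepsilon_n=3(1-s_n)b^2\|Au_n\|^2$ and $b$ is an upper bound for the $\lambda_n$. Their main result [9, Theorem 3.1] is the strong convergence of $\{x_n\}$, under the hypotheses of Theorem 3.1 below and the additional ones listed in Remark 3.2.

Their proof takes thirty-nine numbered displays and five quoted lemmas, and we know of no other. The general theorems on shrinking projections in [3, 10] have no tolerance $\varepsilon_n$, so as stated they do not cover (1.7).

The proof given here starts from the fact that any proof must check that the common solutions lie in every $C_n$. If the nonnegative terms arising in that check are kept, the resulting inequality (3.2) already contains the convergence proof. Apart from textbook facts about Hilbert space, we quote only Fan's intersection lemma, and only to show that (1.6) has a solution.

Several ingredients come from earlier work.

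- The Cauchy argument for $\{x_n\}$ is standard and appears in [9]. Testing the definition of $C_{n+1}$ at the limit point follows Kimura and Takahashi [11].
- Retaining the loss in distance at each stage of a composition is the idea behind the strongly nonexpansive mappings of Bruck and Reich [12].
- Nested mappings such as (1.5) are analyzed layer by layer by Chancelier [10, Lemma 14]; see also [13]. The recent preprint [14, Section 3] uses componentwise descent for them in the setting of viscosity iterations. We claim no priority for Lemma 2.4.
- Solving (1.6) by an intersection theorem is customary (compare [2]). So is passing to a strong limit directly in a variational inequality (see, for example, [15]).

Our contribution is the reduction of the theorem to the single inequality (3.2), together with the convexity argument in Lemma 2.3. That argument replaces the computation for the relaxed predictor in [9, (3.2)–(3.5)].

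## 2. Preliminaries

For $x,y,v\in H$ and $\tau\in[0,1]$, expanding the squares gives
$$2\langle x-y,v-y\rangle=\|x-y\|^2+\|v-y\|^2-\|x-v\|^2,\tag{2.1}$$
$$\|\tau x+(1-\tau)y\|^2=\tau\|x\|^2+(1-\tau)\|y\|^2-\tau(1-\tau)\|x-y\|^2.\tag{2.2}$$
If $D$ is nonempty, closed, and convex, then
$$\langle x-P_Dx,v-P_Dx\rangle\le0,\quad\forall x\in H,\ v\in D.\tag{2.3}$$

**Lemma 2.1** (Fan [16, Lemma 1]). *Let $X$ be a nonempty subset of a Hausdorff topological vector space, and let $K(v)$, $v\in X$, be closed sets, at least one of them compact. Suppose that the convex hull of every finite set $\{v_1,\dots,v_m\}\subset X$ lies in $K(v_1)\cup\dots\cup K(v_m)$. Then $\bigcap_{v\in X}K(v)\ne\emptyset$.*

From now on, $A:C\to H$ is monotone and $k$-Lipschitz, $B:C\to H$ is $\beta$-inverse-strongly monotone, and $\varphi:C\to\mathbb R$ is convex and lower semicontinuous. The bifunction $\Theta$ satisfies, for all $x,v\in C$:

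(H1) $\Theta(x,x)=0$;

(H2) $\Theta(x,v)+\Theta(v,x)\le0$;

(H3) $\Theta(\cdot,v)$ is weakly upper semicontinuous;

(H4) $\Theta(x,\cdot)$ is convex.

Since $\varphi$ is weakly lower semicontinuous, the bifunction $G(x,v)=\Theta(x,v)+\varphi(v)-\varphi(x)$ also satisfies (H1)–(H4).

The next three lemmas treat the three stages of the iteration.

**Lemma 2.2.** *Suppose that $\mathrm{GMEP}\neq\emptyset$, and let $x\in C$ and $0<r<2\beta$. Exactly one $u\in C$ satisfies*
$$f(u,v):=G(u,v)+\langle Bx,v-u\rangle+\frac1r\langle v-u,u-x\rangle\ge0,\quad\forall v\in C.$$
*For this $u$ and every $q\in\mathrm{GMEP}$,*
$$\|u-q\|^2+\Bigl(1-\frac r{2\beta}\Bigr)\|x-u\|^2\le\|x-q\|^2.\tag{2.4}$$

*Proof.* Fix $q\in\mathrm{GMEP}$, put $g=Bx-Bq$, and let $u\in C$ be any point with $f(u,q)\ge0$. Add this inequality to $G(q,u)+\langle Bq,u-q\rangle\ge0$. By (H2) and $\langle g,x-q\rangle\ge\beta\|g\|^2$,
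$$\langle x-u,q-u\rangle\le r\langle g,q-u\rangle\le r\bigl(\|g\|\,\|x-u\|-\beta\|g\|^2\bigr)\le\frac r{4\beta}\|x-u\|^2.$$
By (2.1), this is (2.4).

The sets $K(v)=\{u\in C:f(u,v)\ge0\}$ are weakly closed, because $G(\cdot,v)$ and $-\|\cdot\|^2$ are weakly upper semicontinuous. We have just shown that $K(q)$ is bounded, so it is weakly compact. If $u=\sum_j\tau_jv_j$ is a convex combination of points of $C$, then $0=f(u,u)\le\sum_j\tau_jf(u,v_j)$, so $u$ lies in some $K(v_j)$. Lemma 2.1 now gives a solution. Two solutions $u,u'$ coincide, since $0\le f(u,u')+f(u',u)\le-\|u-u'\|^2/r$. ∎

**Lemma 2.3.** *Let $u\in C$, $0<\lambda\le b\le1/(2k)$, and $3/4\le s\le1$. Put*
$$p=P_C(u-\lambda Au),\qquad y=(1-s)u+sp,\qquad t=P_C(u-\lambda Ay).$$
*For every $q\in\mathrm{VI}(C,A)$,*
$$\|t-q\|^2+\tfrac13\bigl(\|u-y\|^2+\|y-t\|^2\bigr)\le\|u-q\|^2+3(1-s)b^2\|Au\|^2.\tag{2.5}$$

*Proof.* Since $y\in C$, we have $\langle Ay,y-q\rangle\ge\langle Aq,y-q\rangle\ge0$. Together with (2.3), this gives
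$$\langle u-t,q-t\rangle\le\lambda\langle Ay,q-t\rangle\le\lambda\langle Ay,y-t\rangle.$$
The function $h(v)=\langle u-\lambda Au-v,t-v\rangle$ is convex, being $\|v\|^2$ plus an affine function. Also $h(p)\le0$ by (2.3). Hence $h(y)\le(1-s)h(u)$, that is,
$$\langle u-y,t-y\rangle\le-\lambda\langle Au,y-t\rangle+(1-s)\lambda\langle Au,u-t\rangle.$$
Add the two displays and apply (2.1). With $S=\|u-y\|^2+\|y-t\|^2$, we obtain
$$\begin{aligned}
\|t-q\|^2-\|u-q\|^2+S&\le2\lambda k\|u-y\|\,\|y-t\|+2(1-s)b\|Au\|\,\|u-t\|\\
&\le\tfrac12S+(1-s)\bigl(3b^2\|Au\|^2+\tfrac13\|u-t\|^2\bigr).
\end{aligned}$$
Finally, $\tfrac13(1-s)\|u-t\|^2\le\tfrac16S$, because $1-s\le\tfrac14$ and $\|u-t\|^2\le2S$. ∎

**Lemma 2.4.** *In (1.5), each $T_i'$ is nonexpansive and $F(T_i')=F(T_i)$. Put $c_i=\gamma_1\cdots\gamma_i(1-\gamma_i)>0$. For $w\in C$ and $q\in\bigcap_iF(T_i)$,*
$$\|W_nw-q\|^2+\sum_{i=1}^nc_i\|T_i'U_{n,i+1}w-w\|^2\le\|w-q\|^2.\tag{2.6}$$

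*Proof.* The first sentence is well known [17]. Indeed, $I-T_i'=(1-\theta_i)(I-T_i)$, and (2.2) and (1.1) give
$$\|T_i'x-T_i'y\|^2\le\|x-y\|^2-(1-\theta_i)(\theta_i-\mu_i)\|(I-T_i)x-(I-T_i)y\|^2.$$
Now let $D_i=\|w-q\|^2-\|U_{n,i}w-q\|^2$, so that $D_{n+1}=0$. By (1.5), (2.2), and $\|T_i'U_{n,i+1}w-q\|\le\|U_{n,i+1}w-q\|$,
$$D_i-\gamma_iD_{i+1}\ge\gamma_i(1-\gamma_i)\|T_i'U_{n,i+1}w-w\|^2.$$
Multiply by $\gamma_1\cdots\gamma_{i-1}$ and sum over $1\le i\le n$. The left side telescopes to $D_1$. ∎

## 3. Strong Convergence Theorems

**Theorem 3.1.** *Let $A$, $B$, $\varphi$, and $\Theta$ be as in Section 2. Let $T_i:C\to C$, $i\ge1$, be $\mu_i$-strict pseudocontractions, and define $W_n$ by (1.5) with $\theta_i\in[\mu_i,1)$ and $\gamma_i\in(0,1)$. Suppose that*
$$F:=\bigcap_{i=1}^\infty F(T_i)\cap\mathrm{VI}(C,A)\cap\mathrm{GMEP}\ne\emptyset,$$
*and that the parameters obey the following conditions:*

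(i) $\alpha_n,\beta_n\in[0,1]$, $\limsup_n\alpha_n<1$, *and* $\limsup_n\beta_n<1$;

(ii) $0<a\le\lambda_n\le b<1/(2k)$ *and* $0<d\le r_n\le e<2\beta$;

(iii) $3/4<s_n\le1$ *and* $s_n\to1$.

*Then, for every $x_0\in H$, the iteration (1.6)–(1.7) is well defined and $x_n\to P_Fx_0$ in norm.*

*Proof.* **Step 1** (the main inequality). Suppose that $C_n\subset C$ is closed and convex and contains $F$, as is the case for $n=1$. Then $x_n$ exists, $u_n$ exists by Lemma 2.2, and $y_n,t_n,w_n,z_n$ are points of $C$. Put $\rho_n=(1-\alpha_n)(1-\beta_n)$ and
$$R_n=\Bigl(1-\frac e{2\beta}\Bigr)\|x_n-u_n\|^2+\frac13\|u_n-y_n\|^2+\frac13\|y_n-t_n\|^2+\sum_{i=1}^nc_i\|T_i'U_{n,i+1}w_n-w_n\|^2.\tag{3.1}$$
Let $q\in F$. By convexity of $\|\cdot\|^2$,
$$\|w_n-q\|^2\le\beta_n\|x_n-q\|^2+(1-\beta_n)\|t_n-q\|^2.$$
Bound $\|t_n-q\|^2$ by (2.5) and (2.4), and then apply (2.6). Since $1-\beta_n\le1$, this gives
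$$\|W_nw_n-q\|^2\le\|x_n-q\|^2+(1-\beta_n)(\varepsilon_n-R_n).$$
Convexity applied to $z_n$, together with $\rho_n\le1$, now yields
$$\boxed{\ \|z_n-q\|^2+\rho_nR_n\le\|x_n-q\|^2+\varepsilon_n,\quad\forall q\in F.\ }\tag{3.2}$$
In particular, $F\subset C_{n+1}$. The inequality defining $C_{n+1}$ is affine in $v$, so $C_{n+1}$ is closed and convex. By induction, the iteration is well defined and (3.2) holds for all $n$.

**Step 2** ($\{x_n\}$ converges). Since $x_n=P_{C_n}x_0$, formulas (2.3) and (2.1) give
$$\|v-x_n\|^2\le\|v-x_0\|^2-\|x_n-x_0\|^2,\quad\forall v\in C_n.\tag{3.3}$$
The choice $v=q\in F$ shows that $\|x_n-x_0\|$ is bounded. The choice $v=x_m$ with $m\ge n$ shows that it is nondecreasing, hence convergent, and then that $\{x_n\}$ is Cauchy. Its limit $z$ belongs to every $C_n$.

**Step 3** (the intermediate points converge to $z$). Fix $q\in F$. By (2.4), $\{u_n\}$ is bounded. Hence so is $\{Au_n\}$, and $\varepsilon_n\to0$ by (iii). Since $z\in C_{n+1}$,
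$$\|z_n-z\|^2\le\|x_n-z\|^2+\varepsilon_n\to0.$$
Thus $\|z_n-q\|$ and $\|x_n-q\|$ have the same limit, and (3.2) gives $\rho_nR_n\to0$. By (i), $R_n\to0$. Reading (3.1) from left to right, and recalling that $w_n$ lies between $x_n$ and $t_n$, we get
$$u_n,\ y_n,\ t_n,\ w_n\to z,\qquad T_i'U_{n,i+1}w_n\to z\quad\text{for each fixed }i.\tag{3.4}$$

**Step 4** ($z=P_Fx_0$). We let $n\to\infty$ in the relations that define the iteration. For fixed $i$ and $n>i$, (1.5) and (3.4) give
$$U_{n,i+1}w_n=\gamma_{i+1}T_{i+1}'U_{n,i+2}w_n+(1-\gamma_{i+1})w_n\to z.$$
Hence $T_i'z=\lim_nT_i'U_{n,i+1}w_n=z$, and $z\in F(T_i)$.

Let $v\in C$. By (H3) for $G$, (1.6), the continuity of $B$, and $r_n\ge d$,
$$G(z,v)\ge\limsup_nG(u_n,v)\ge-\langle Bz,v-z\rangle.$$
By the continuity of $A$, (2.3) applied to $t_n$, and $\lambda_n\ge a$,
$$\langle Az,v-z\rangle=\lim_n\langle Ay_n,v-t_n\rangle\ge\lim_n\lambda_n^{-1}\langle u_n-t_n,v-t_n\rangle=0.$$
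Therefore $z\in F$. Finally, (3.3) with $v=q\in F$ gives in the limit
$$\|z-x_0\|^2+\|q-z\|^2\le\|q-x_0\|^2.$$
So $z$ is the unique point of $F$ nearest to $x_0$. ∎

**Remark 3.2.** Theorem 3.1 contains [9, Theorem 3.1]. That theorem also assumes that $\sup_i\gamma_i<1$, that $\Theta(x,\cdot)$ is lower semicontinuous, and that either $C$ is bounded or a coercivity condition holds (conditions (A2) and (A1) there). The two proofs differ as follows.

(i) Inequality (3.2) replaces the three successive rounds of estimates in [9, (3.14)–(3.24)]. The auxiliary limit $Bx_n-Bq\to0$ is not needed.

(ii) The telescoping sum (2.6) replaces the existence of $W=\lim_nW_n$, the description of $F(W)$, and the uniform convergence of $W_n$ on bounded sets [9, Lemmas 2.3–2.5].

(iii) The two one-line limits in Step 4 replace the Minty argument and the use of maximal monotonicity in [9, (3.31)–(3.38) and Lemma 2.2].

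(iv) The resolvent lemma [9, Lemma 2.6] is not used. Estimate (2.4) itself supplies the compactness needed to solve (1.6).

## 4. Application

The same proof covers [9, Theorem 4.1], again without the additional hypotheses listed in Remark 3.2.

**Theorem 4.1.** *Let $A$, $\varphi$, $\Theta$, and $W_n$ be as in Theorem 3.1. Let $T:C\to C$ be a $\xi$-strict pseudocontraction, take $B=I-T$, and suppose that the corresponding set $F$ is nonempty. Assume condition (i) of Theorem 3.1, together with*
$$0<a\le\lambda_n\le b<1/(2k),\qquad0<d\le r_n\le e<1-\xi.$$
*Then, for every $x_0\in H$, the iteration (1.6)–(1.7) with $s_n=1$, and hence $\varepsilon_n=0$, converges in norm to $P_Fx_0$.*

*Proof.* Substituting $T=I-B$ in (1.1) and expanding gives
$$\langle Bx-By,x-y\rangle\ge\frac{1-\xi}2\|Bx-By\|^2.$$
Theorem 3.1 therefore applies with $\beta=(1-\xi)/2$. ∎

## References

[1] J.-W. Peng and J.-C. Yao, "A new hybrid-extragradient method for generalized mixed equilibrium problems, fixed point problems and variational inequality problems," *Taiwanese Journal of Mathematics*, vol. 12, pp. 1401–1432, 2008.

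[2] L.-C. Ceng and J.-C. Yao, "A hybrid iterative scheme for mixed equilibrium problems and fixed point problems," *Journal of Computational and Applied Mathematics*, vol. 214, pp. 186–201, 2008.

[3] W. Takahashi, Y. Takeuchi, and R. Kubota, "Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 341, pp. 276–286, 2008.

[4] L.-C. Ceng, N. Hadjisavvas, and N.-C. Wong, "Strong convergence theorem by a hybrid extragradient-like approximation method for variational inequalities and fixed point problems," *Journal of Global Optimization*, vol. 46, pp. 635–646, 2010.

[5] G. M. Korpelevich, "An extragradient method for finding saddle points and for other problems," *Ekonomika i Matematicheskie Metody*, vol. 12, pp. 747–756, 1976.

[6] I. Inchan, "Hybrid extragradient method for general equilibrium problems and fixed point problems in Hilbert space," *Nonlinear Analysis: Hybrid Systems*, vol. 5, pp. 467–478, 2011.

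[7] S. Wang, "A general iterative method for obtaining an infinite family of strictly pseudo-contractive mappings in Hilbert spaces," *Applied Mathematics Letters*, vol. 24, pp. 901–907, 2011.

[8] K. Shimoji and W. Takahashi, "Strong convergence to common fixed points of infinite nonexpansive mappings and applications," *Taiwanese Journal of Mathematics*, vol. 5, pp. 387–404, 2001.

[9] Y. Wang, H. Xu, and X. Fang, "A hybrid extragradient-like method for variational inequalities, equilibrium problems, and an infinitely family of strictly pseudocontractive mappings," *Journal of Applied Mathematics*, vol. 2012, Article ID 804642, 2012.

[10] J.-P. Chancelier, "A note on strong convergence to common fixed points of nonexpansive mappings in Hilbert spaces," arXiv:0909.3393, 2009.

[11] Y. Kimura and W. Takahashi, "On a hybrid method for a family of relatively nonexpansive mappings in a Banach space," *Journal of Mathematical Analysis and Applications*, vol. 357, pp. 356–363, 2009.

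[12] R. E. Bruck and S. Reich, "Nonexpansive projections and resolvents of accretive operators in Banach spaces," *Houston Journal of Mathematics*, vol. 3, pp. 459–470, 1977.

[13] K. Nakajo, K. Shimoji, and W. Takahashi, "Strong convergence theorems by the hybrid method for families of nonexpansive mappings in Hilbert spaces," *Taiwanese Journal of Mathematics*, vol. 10, pp. 339–360, 2006.

[14] "Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems," preprint, arXiv:2612.42517.

[15] M. O. Uba, "A hybrid method for countable equilibrium, variational inequality and maximal monotone inclusion problems with fixed point constraints," arXiv:2606.00575, 2026.

[16] K. Fan, "A generalization of Tychonoff's fixed point theorem," *Mathematische Annalen*, vol. 142, pp. 305–310, 1961.

[17] H. Zhou, "Convergence theorems of fixed points for $\kappa$-strict pseudo-contractions in Hilbert spaces," *Nonlinear Analysis*, vol. 69, pp. 456–462, 2008.
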